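# PipeSplit: Stagewise Complexity of Asynchronous Pipeline-Parallel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The stages of an asynchronous pipeline differ in delay, curvature, and gradient noise. The convergence guarantee for PipeTempo multiplies the curvature of the whole model by the longest delay and by the total noise. We show that both products can be avoided. We introduce PipeSplit, a stage-local update rule that runs on the same schedule, needs one weight version per stage, and does not require joint smoothness across stages. Under a μ-Kurdyka–Łojasiewicz condition, it reaches loss gap ε with $O(\mathcal D/(\mu^2\varepsilon)+\mathcal V/(\mu^4\varepsilon^3))$ microbatches, where $\mathcal D$ and $\mathcal V$ are obtained by optimally splitting the stages into groups. This bound is never of larger order than the PipeTempo guarantee and has no logarithmic factor. With $S$ stages, its two terms can be smaller by factors $S$ and $S^2$. We also prove a lower bound for all randomized pipeline methods and all patterns of delay, noise, and cross-stage coupling. It matches the upper bound up to polylogarithmic factors in the gain from splitting.

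## 1 Introduction

This paper shows that *the delay or noise of one pipeline stage need not be multiplied by the curvature of another*. The setting is a model divided among $S$ stages that update their weights while other microbatches are in flight. The goal is to reach a prescribed loss gap with as few microbatches as possible.

Under one-forward-one-backward (1F1B) execution, stage $s$ receives its gradients with delay $\delta_s=S-s$. PipeDream updates after each backward pass (Narayanan et al., 2019), and PipeDream-2BW gives all stages one long accumulation interval (Narayanan et al., 2021). PipeTempo gives stage $s$ its own interval $m_s=\max\{1,\delta_s\}$ (Maranjyan et al., 2026). Its authors analyze stochastic conditional-gradient (SCG) updates with arbitrary fixed intervals. Under an expected μ-Kurdyka–Łojasiewicz (μ-KL) condition, their Theorem 1 gives expected loss gap ε after

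$$T=\widetilde O\left(\frac{L(H+M)}{\mu^2\varepsilon}+\frac{L\rho^2\sigma^2}{\mu^4\varepsilon^3}\right) \tag{1}$$

microbatches. Here $L$ is a joint smoothness constant, $\sigma^2$ bounds the total gradient variance, $\rho$ is a norm-equivalence constant, $M=\max_s m_s$, and $H=\max_s(\delta_s+m_s-1)$.

The powers of ε in (1) are optimal already for one stage (Masiha et al., 2026). The coefficients, however, treat every problem as if its sharpest stage were also its slowest and noisiest. As a result, (1) has the same order for PipeTempo's intervals as for a common interval $S$, so it shows no benefit from stagewise accumulation. We therefore ask: *How many microbatches does a pipeline need, given where its curvature, noise, and delay lie?*

We answer this question with PipeSplit. In each round, a shared random seed selects a group of stages to move. The round lasts only as long as that group's delay and noise require, and its stepsize is governed by the curvature within the group. The pipeline is never drained.

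**Contributions. (i) A stagewise bound under weaker smoothness.** Theorem 1 replaces the coefficients in (1) by $\mathcal D\le L(H+1)$ and $\mathcal V\le L\rho^2\sigma^2$ and removes the logarithm. Both coefficients are finite whenever the loss is smooth in each stage separately. The method needs no weight stashing (Proposition 1).

**(ii) Near-optimality for every coupling pattern.** Theorem 2 gives a lower bound for every curvature profile, noise profile, and delay vector. It covers all randomized methods, with Euclidean or spectral block norms. The gap between the bounds is independent of ε and of the dimension.

**(iii) A provable benefit of stagewise accumulation.** On an explicit class, PipeSplit with PipeTempo's intervals has complexity independent of $S$, while the terms of (1) grow as $S$ and $S^2$. With exact gradients, every method with a common interval $m\ge S$ is slower on this class by a factor of order $S$.

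## 2 Related Work

We use the pipeline model of Maranjyan et al. (2026). Their analysis builds on the linear minimization oracle (LMO) updates of Pethick et al. (2025) and the μ-KL theory of Islamov et al. (2026). For one Euclidean block without delay, Fatkhullin et al. (2022) obtain the $\varepsilon^{-3}$ rate for SGD. Masiha et al. (2026) prove it optimal under a sublevel-set KL condition. These bounds are expressed through global constants.

The closest algorithm is Drop-Muon (Gruntkowska et al., 2025). It updates random subsets of layers, uses subset-dependent smoothness constants, and tunes the sampling probabilities to a compute cost. Its guarantees concern stationarity without pipeline delay. PipeSplit combines this idea with the wait-and-collect rounds of Woodworth et al. (2018), using a different round length for each group. Our contribution is the resulting pair of complexity coefficients and the proof that no pipeline method can substantially improve them.

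Among other pipeline analyses, Jung et al. (2026) obtain a stage-weighted effective delay for Adam-type updates, and Ilin & Richtárik (2026) study a randomized model of PipeDream. Both give upper bounds for stationarity. Appendix A credits the proof techniques we use.

## 3 PipeSplit

The objective is $F(x)=\mathbb E_\xi[f(x;\xi)]$ on $\mathcal X=\prod_{s=1}^S\mathcal X_s$. Stage $s$ owns a finite-dimensional inner-product space $\mathcal X_s$ with an additional norm $\|\cdot\|_s$. We fix a measurable selection $\mathrm{lmo}_s(d)\in\arg\min_{\|u\|_s\le1}\langle d,u\rangle$.

**Pipeline execution and weight versions.** Fix integer delays $\delta_s\ge0$ and intervals $m_s\ge1$. Stage $s$ may change its weights once every $m_s$ backward passes, and $x_s^k$ denotes its weights after $k$ such opportunities. The microbatches $\xi_0,\xi_1,\dots$ are independent copies of $\xi$. Microbatch $t$ reads weights and produces gradients according to

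$$y_s^t=x_s^{\lfloor\max\{t-\delta_s,0\}/m_s\rfloor},\qquad g_s^t=\nabla_sf(y^t;\xi_t). \tag{2}$$

An update made after backward $n-1$ is therefore first read by microbatch $n+\delta_s$. We call $\tau_s=\delta_s+m_s$ the *lag* of stage $s$, so that $\tau_{\max}=H+1$.

**Choosing the stages that move.** A *mask* is a nonzero vector $a\in\mathbb R_+^S$ of relative stepsizes. Its lag is $\tau(a)=\max\{\tau_s:a_s>0\}$. A *splitting* of $b\in\mathbb R_+^S$ is a finite list of masks with sum $b$. A *plan* is a splitting $(a^j)_j$ of the all-ones vector $\mathbf 1$, together with integer windows $w_j\ge\tau(a^j)$.

> **Algorithm 1** One round of PipeSplit at stage $s$
>
> **Input:** a plan, probabilities $\pi_j>0$, a base stepsize $\gamma$, and the round's first microbatch index $t_0$.
>
> 1. Draw $j\sim\pi$ using the seed shared by all stages.
> 2. Accumulate $\bar g_s=w_j^{-1}\sum_{t=t_0}^{t_0+w_j-1}g_s^t$.
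> 3. If $a_s^j>0$, let $n$ be the least multiple of $m_s$ with $n\ge t_0+w_j$. After backward $n-1$, set $x_s\leftarrow x_s+(\gamma/\pi_j)\,a_s^j\,\mathrm{lmo}_s(\bar g_s)$.
> 4. Begin the next round at microbatch $t_0+2w_j$.

Gradients from the second half of a round are unused, but our bounds count those microbatches. The draws do not depend on the data, so they can be made before training. Let $z^k$ be the model after the updates of rounds $0,\dots,k-1$, with $z^0=x^0$.

**Proposition 1 (Consistent reads and weight storage).** *Every microbatch averaged in round $k$ reads $z^k$. Under 1F1B execution, no stage updates between that microbatch's forward and backward passes. One weight version per stage therefore suffices.*

*Proof.* An active stage updates after backward $n-1\ge t_0+w_j-1$. The update is first read at index $n+\delta_s\le t_0+w_j+\tau_s-1<t_0+2w_j$. At each stage, it thus follows all averaged backwards of its own round and precedes all forwards of the next round. □

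## 4 Theory

Our analysis records how curvature and noise depend on the mask. Write $\|x\|=\max_s\|x_s\|_s$, with dual norm $\|h\|_*=\sum_s\|h_s\|_{s,*}$. Let $\|\cdot\|_2$ be the inner-product norm, and let $\rho_s$ be the least constant with $\|h_s\|_{s,*}\le\rho_s\|h_s\|_2$. We assume $F_*=\inf F>-\infty$ and put $G=F-F_*$. The coordinate vectors of $\mathbb R^S$ are $e_s$, and *monotone* means nondecreasing in each coordinate.

**Assumption 1 (Curvature profile).** $F$ is differentiable, and

$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac12q(a)\qquad\text{whenever }\|v_s\|_s\le a_s\text{ for all }s. \tag{3}$$

Here $q:\mathbb R_+^S\to[0,\infty]$ is monotone, $q(ta)=t^2q(a)$ for $t>0$, and $0<\ell_s:=q(e_s)<\infty$.

The profile may be infinite on every mask that moves two or more stages.

**Assumption 2 (μ-KL).** For some $\mu>0$, one of the following holds.

- (a) *Expected form:* $\mathbb E\|\nabla F(z^k)\|_*\ge\mu\,\mathbb E\,G(z^k)$ for every round $k$ of the run.
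- (b) *Sublevel form:* $\|\nabla F(x)\|_*\ge\mu G(x)$ whenever $G(x)\le16\Delta$, where $\Delta$ is a given upper bound on $G(x^0)$.

Form (a) is the condition of Maranjyan et al. (2026), imposed at our method's reads and indexed by round. Form (b) does not refer to an algorithm, so it permits a minimax comparison.

**Assumption 3 (Unbiasedness and noise profile).** The stochastic gradient is jointly measurable and unbiased. With $\sigma_s(x)^2=\mathbb E\|\nabla_sf(x;\xi)-\nabla_sF(x)\|_2^2$,

$$\sum_sa_s\rho_s\sigma_s(x)\le\nu(a)\qquad\text{for all }x\in\mathcal X,\ a\in\mathbb R_+^S,$$

where $\nu:\mathbb R_+^S\to[0,\infty)$ is monotone and sublinear.

The bound (1) assumes $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$, $\sum_s\sigma_s(x)^2\le\sigma^2$, and $\|h\|_*\le\rho\|h\|_2$. These imply Assumptions 1 and 3 with

$$q(a)=L\|a\|_\infty^2,\qquad \nu(a)=\sigma\Big(\sum_s\rho_s^2a_s^2\Big)^{1/2}. \tag{4}$$

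Moreover $\sum_s\rho_s^2\le\rho^2$, as one sees by taking extremal blocks with $\|h_s\|_2=\rho_s$. A particular problem may satisfy the assumptions with much smaller profiles.

**Complexity coefficients.** First convexify the curvature:

$$N(b)=\inf\Big\{\sum_j\sqrt{q(a^j)}:\ (a^j)\text{ is a splitting of }b\Big\},\qquad \Lambda=N(\mathbf 1)^2. \tag{5}$$

The function $N$ is sublinear. It is monotone because a splitting can be shrunk coordinatewise, and it satisfies $\max_sb_s\sqrt{\ell_s}\le N(b)\le\sum_sb_s\sqrt{\ell_s}$. With both infima taken over splittings $(b^j)$ of $\mathbf 1$, define

$$\mathcal D=\Big(\inf\sum_j\sqrt{\tau(b^j)}\,N(b^j)\Big)^2,\qquad \mathcal V=\Big(\inf\sum_j\sqrt{N(b^j)\,\nu(b^j)}\Big)^4. \tag{6}$$

In these sums, each group's curvature is paired only with that group's lag or noise.

**Theorem 1 (Microbatch complexity; proof in Appendix B).** *Let Assumptions 1 and 3 hold, with arbitrary $\delta_s$ and $m_s$. Suppose $G(x^0)\le\Delta\le2\Lambda/\mu^2$ and $0<\varepsilon<\Delta$. Under Assumption 2(a), PipeSplit with the parameters of Appendix B returns weights with $\mathbb E\,G(x^{\rm out})\le\varepsilon$. Its number of microbatches satisfies*

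$$\boxed{\mathbb E\,T=O\left(\frac{\mathcal D}{\mu^2\varepsilon}+\frac{\mathcal V}{\mu^4\varepsilon^3}\right).} \tag{7}$$

*Under Assumption 2(b), a deterministic budget of the same order gives $G(x^{\rm out})\le\varepsilon$ with probability at least $3/4$. All hidden constants are universal.*

The choice $\Delta=G(x^0)$ always meets the condition $\Delta\le2\Lambda/\mu^2$; see (13). For profiles no larger than (4), the one-piece splitting gives

$$\mathcal D\le\Lambda\tau_{\max}\le L(H+1),\qquad \mathcal V\le\Lambda\nu(\mathbf 1)^2\le L\rho^2\sigma^2. \tag{8}$$

*Proof sketch.* Dividing the stepsize by $\pi_j$ makes the expected first-order decrease proportional to $\|\nabla F\|_*$, however rarely a slow group is selected. We choose $\pi$ to balance the curvature error against the mean round length. We then merge near-optimal splittings for $\mathcal D$ and $\mathcal V$ into one plan and halve the gap in successive phases. The phase costs form geometric series. □

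For the lower bound, a *pipeline method* chooses $y_s^t$ as any measurable function of a random seed and of all blocks $g_{s'}^j$ with $j\le t-1-\min\{\delta_s,\delta_{s'}\}$. Its output may depend on all $T$ gradients. This allows unlimited memory, communication between stages, and an update after every backward pass. The method has *common interval $m$* if, in addition, $y^t$ depends only on microbatches $j<m\lfloor t/m\rfloor$. Define

$$\Gamma_{\mathcal D}=1+\log_2\frac{\Lambda\tau_{\max}}{\mathcal D},\qquad \Gamma_{\mathcal V}=1+\log_2\frac{\Lambda\nu(\mathbf 1)^2}{\mathcal V}.$$

These are logarithms of the gains from splitting in (8). If $\nu\equiv0$, terms involving $\mathcal V$ are omitted.

**Theorem 2 (Lower bound; proof in Appendix C).** *There is a universal $c>0$ with the following property. Fix any profiles $q,\nu$, delays $\delta_s$, and positive integers $r_s$, and suppose $0<7\varepsilon\le\Delta\le c\min_s\ell_s/\mu^2$. Let $\mathcal X_s=\mathbb R^{r_s\times r_sd}$ carry the spectral norm, with $d$ sufficiently large. Compute $\mathcal D$ using any intervals $m_s\le\delta_s+1$. If*

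$$\boxed{T\le c\max\left\{\frac{\mathcal D}{\Gamma_{\mathcal D}^2\,\mu^2\varepsilon},\ \frac{\mathcal V}{\Gamma_{\mathcal V}^4\,\mu^4\varepsilon^3}\right\},} \tag{9}$$

*then every pipeline method has $\mathbb P(G(x^{\rm out})>\varepsilon)\ge3/4$ on some problem that satisfies Assumptions 1, 2(b), and 3, with $x^0=0$ and $G(0)\le\Delta$. For methods with common interval $m$, the same conclusion also holds when $T\le c\Lambda m/(\mu^2\varepsilon)$.*

*Proof sketch.* Convex duality turns (6) into weights $p_s$ on the stages. We place one hard objective on the $p$-weighted sum of their parameters. All participating stages must then discover the same sequence of hidden directions. Each discovery costs a delay and requires a rare informative sample. □

The case $r_s=1$ gives Euclidean blocks, and larger $r_s$ gives the geometry used by Muon. PipeTempo's intervals satisfy $m_s\le\delta_s+1$. By the two theorems, these intervals support near-optimal training for every pair of profiles.

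## 5 Examples

### 5.1 Global constants

Take the profiles (4), with $\rho^2=\sum_s\rho_s^2$. Then $N(b)=\sqrt L\|b\|_\infty$. Considering only the slowest stage in (6) shows that $\mathcal D=L\tau_{\max}$. With $p_s=\rho_s^2/\rho^2$, we have $N(b)\ge\sqrt L\langle p,b\rangle$ and $\nu(b)\ge\rho\sigma\langle p,b\rangle$, so $\mathcal V=L\rho^2\sigma^2$. Thus $\Gamma_{\mathcal D}=\Gamma_{\mathcal V}=1$. In the range of Theorem 2, the minimax complexity for 1F1B delays is

$$\Theta\left(\frac{LS}{\mu^2\varepsilon}+\frac{L\rho^2\sigma^2}{\mu^4\varepsilon^3}\right).$$

The hard problems here have $L$-Lipschitz gradients and total variance at most $\sigma^2$. Any improvement of (1) beyond its logarithm must therefore use more than the global constants.

### 5.2 Smoothness within stages only

Suppose only the constants $\ell_s$ are known, so that $q=\infty$ off the coordinate axes, and let $\nu(a)=\sum_s\nu_sa_s$. Then $N(b)=\sum_s\sqrt{\ell_s}\,b_s$ and

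$$\mathcal D=\Big(\sum_s\sqrt{\ell_s(\delta_s+m_s)}\Big)^2,\qquad \mathcal V=\Big(\sum_s(\ell_s\nu_s^2)^{1/4}\Big)^4.$$

The splitting into single stages attains both values. No splitting does better, by the definition of $\tau(b)$ for $\mathcal D$ and by Cauchy–Schwarz for $\mathcal V$. The bound (1) does not apply here, because no joint smoothness constant is assumed.

### 5.3 A sharp output stage

Use 1F1B delays and PipeTempo's intervals, so that $\tau_S=1$ and $\tau_{\max}\le2S$. Let $L'=q(\mathbf 1-e_S)$ be the curvature with the output stage frozen. The splitting $(e_S,\mathbf 1-e_S)$ gives

$$\mathcal D\le2\ell_S+4SL',\qquad \mathcal V\le8\ell_S\nu(e_S)^2+8L'\nu(\mathbf 1)^2,$$

however strongly the two groups are coupled.

For example, take $q(a)=(a_S+\|a\|_\infty/S)^2$ and $\nu(a)=\sum_sa_s$. Then $\mathcal D\le12$ and $\mathcal V\le40$ at every depth. This class contains problems with $L\ge1$ and $\rho\sigma\ge S$, for which the coefficients of (1) are at least $S$ and $S^2$. It also contains problems that depend only on early stages, so those stages cannot simply be frozen.

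With the same $q$ and exact gradients, PipeSplit needs $O(1/(\mu^2\varepsilon))$ microbatches. Since $\Lambda\ge1$, every method with common interval $m\ge S$ needs $\Omega(S/(\mu^2\varepsilon))$. This covers PipeDream-2BW and synchronous training with $S$ microbatches per step, with any optimizer.

## 6 Conclusion

Two splitting problems determine the microbatch complexity of pipeline training under a μ-KL condition, up to the factors $\Gamma_{\mathcal D}^2$ and $\Gamma_{\mathcal V}^4$. PipeSplit attains the upper bound on the PipeTempo schedule with one weight version per stage.

The guarantee is for a different update rule from momentum SCG, and choosing its plan requires bounds on the profiles. We have not tested it experimentally. Removing the remaining logarithmic factors and adapting to unknown profiles are open problems.

## A Further related work

**Block methods and weight storage.** Sampling blocks according to their smoothness goes back to Nesterov (2012). Lei & Shanbhag (2018) use block-specific stepsizes and batch sizes. PACI also keeps one weight copy per stage, but allows bounded forward–backward inconsistency (Elam et al., 2026). PipeSplit instead leaves the affected gradients unused.

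**Lower-bound techniques.** Our chain has the product form of Carmon et al. (2020). The Bernoulli oracle, smoothed progress indicator, and use of random rotations follow Arjevani et al. (2023). Gradient-dominated chains appear in Yue et al. (2023) and Masiha et al. (2026). The latter also show that global smoothness and global μ-KL force a constant objective, which is why Assumption 2(b) is localized. Counting sequential rounds under delay follows Woodworth et al. (2018). Dimension-dependent stationarity lower bounds for spectral norms are due to Zhang & Lin (2026) and Hübler et al. (2026). The telescoping step in Lemma 3 adapts the fundamental lemma of real interpolation (Bergh & Löfström, 1976).

## B Convergence proofs

We first bound the cost of an arbitrary sequence of plans and then construct suitable ones. For a plan with $q_j:=q(a^j)<\infty$ for all $j$, set

$$A=\sum_j\sqrt{w_jq_j},\quad Z=\sum_j\sqrt{q_j/w_j},\quad B=\nu\Big(\sum_j\frac{a^j}{\sqrt{w_j}}\Big),\quad \pi_j=\frac{\sqrt{q_j/w_j}}{Z}. \tag{10}$$

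The run has phases $i=1,\dots,I$, where $I=\lceil\log_2(\Delta/\varepsilon)\rceil$. Phase $i$ has target $\varepsilon_i=2^{-i}\Delta$, so $\varepsilon/2<\varepsilon_I\le\varepsilon$. The output is the model after the last round.

**Theorem 1 (detailed statement).** *Let Assumptions 1 and 3 hold, with $G(x^0)\le\Delta\le2\Lambda/\mu^2$ and $0<\varepsilon<\Delta$.*

***(i) General plans.*** *In phase $i$, use any plan with $B_i\le\mu\varepsilon_i/8$ and the probabilities (10). Run $K_i$ rounds with base stepsize $\gamma_i$, where*

$$\boxed{\gamma_i=\frac{\mu\varepsilon_i}{2A_iZ_i},\qquad K_i=\left\lceil\frac2{\mu\gamma_i}\right\rceil.} \tag{11}$$

*Then*

$$\mathbb E\,T\le\sum_{i=1}^I\frac{10A_i^2}{\mu^2\varepsilon_i}. \tag{12}$$

*Under Assumption 2(a), $\mathbb E\,G(x^{\rm out})\le\varepsilon$. Under Assumption 2(b), $\mathbb P(G(x^{\rm out})>32\varepsilon)\le11/64$.*

***(ii) Selected plans.*** *With the plans of Lemma 2, the right side of (12) has the order stated in (7).*

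### Proof of part (i): the bound for general plans

**Lemma 1 (One round).** *Let $\mathcal F_k$ be generated by the draws and microbatches of the rounds before $k$. A round with probabilities (10) has mean length $2A/Z$ and satisfies*

$$\mathbb E[G(z^{k+1})\mid\mathcal F_k]\le G(z^k)-\gamma\|\nabla F(z^k)\|_*+2\gamma B+\tfrac12\gamma^2AZ.$$

*Proof.* The mean length is $2\sum_j\pi_jw_j=2A/Z$.

Condition on $\mathcal F_k$ and the draw $j$, and put $h_s=\nabla_sF(z^k)$. Round boundaries depend only on the seed, so the round's samples are still independent copies of $\xi$. By Proposition 1, the averaged gradients are all evaluated at $z^k$. Hence

$$\mathbb E[\|\bar g_s-h_s\|_{s,*}\mid\mathcal F_k,j]\le\rho_s\sigma_s(z^k)/\sqrt{w_j}.$$

The standard LMO inequality gives

$$\langle h_s,\mathrm{lmo}_s(\bar g_s)\rangle\le-\|\bar g_s\|_{s,*}+\|\bar g_s-h_s\|_{s,*}\le-\|h_s\|_{s,*}+2\|\bar g_s-h_s\|_{s,*}.$$

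Applying (3) with the mask $(\gamma/\pi_j)a^j$, we obtain

$$\mathbb E[G(z^{k+1})\mid\mathcal F_k,j]\le G(z^k)-\frac\gamma{\pi_j}\sum_sa_s^j\Big(\|h_s\|_{s,*}-\frac{2\rho_s\sigma_s(z^k)}{\sqrt{w_j}}\Big)+\frac{\gamma^2q_j}{2\pi_j^2}.$$

Multiply by $\pi_j$ and sum over $j$. The claim follows from $\sum_ja^j=\mathbf 1$, Assumption 3, and $\sum_jq_j/\pi_j=AZ$. □

*Proof of Theorem 1, part (i).* The iterates lie in a deterministic bounded set. By continuity of $F$ and (13) below, all the expectations we use are finite.

**Feasibility.** For a mask with $q(a)<\infty$, apply (3) to $v_s=ta_s\mathrm{lmo}_s(\nabla_sF(x))$. Using $G\ge0$ and optimizing over $t\ge0$ gives $\sum_sa_s\|\nabla_sF(x)\|_{s,*}\le\sqrt{2q(a)G(x)}$. Summing over a splitting of $\mathbf 1$ and taking the infimum yields

$$\|\nabla F(x)\|_*^2\le2\Lambda G(x). \tag{13}$$

Either form of Assumption 2 at $x^0$ now implies $\mu^2G(x^0)\le2\Lambda$, as claimed in Section 4.

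Put $\kappa_i=\mu\gamma_i$. Cauchy–Schwarz gives $A_iZ_i\ge(\sum_j\sqrt{q_j})^2\ge\Lambda$. Therefore

$$\kappa_i\le\frac{\mu^2\Delta}{4\Lambda}\le\frac12,\qquad 2\le\kappa_iK_i\le\frac52.$$

Phase $i$ has mean length $2K_iA_i/Z_i\le5A_i/(\kappa_iZ_i)=10A_i^2/(\mu^2\varepsilon_i)$. This proves (12).

**Expected KL.** In phase $i$, each of the last two terms in Lemma 1 is at most $\kappa_i\varepsilon_i/4$. Under Assumption 2(a), the sequence $u_k=\mathbb E\,G(z^k)$ thus satisfies

$$u_{k+1}\le(1-\kappa_i)u_k+\kappa_i\varepsilon_i/2. \tag{14}$$

Since $(1-\kappa_i)^{K_i}\le\exp(-2)<1/4$, a phase that starts with $u_k\le2\varepsilon_i$ ends with $u_k\le\varepsilon_i$. Induction over the phases gives $\mathbb E\,G(x^{\rm out})\le\varepsilon$.

**Sublevel KL.** Let $k^*$ be the first index with $G(z^{k^*})>16\Delta$, and let $K=\sum_iK_i$. On $\{k<k^*\}$, the KL inequality holds at $z^k$. Since $G\ge0$, the sequence $u_k=\mathbb E[G(z^k)\mathbb 1_{\{k<k^*\}}]$ also satisfies (14). Thus $u_K\le\varepsilon$, and

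$$\mathbb P(k^*>K,\ G(z^K)>32\varepsilon)\le1/32.$$

Summing the conditional increments of the stopped process gives

$$\mathbb E\,G(z^{\min\{K,k^*\}})\le\Delta+\sum_iK_i\kappa_i\varepsilon_i/2\le9\Delta/4.$$

Hence $\mathbb P(k^*\le K)\le9/64$. The two probabilities sum to at most $11/64$. □

### Proof of part (ii): plan selection and complexity

The best splittings for delay and for noise can differ. The next lemma merges them at constant cost.

**Lemma 2 (Merging splittings).** *For every $B_0>0$, some plan has $B\le B_0$ and $A\le4\sqrt{\mathcal D}+12\sqrt{\mathcal V}/B_0$.*

*Proof.* Choose splittings $(b^i)$ and $(c^l)$ of $\mathbf 1$ with

$$\sum_i\sqrt{\tau(b^i)}N(b^i)\le2\sqrt{\mathcal D},\qquad V':=\sum_l\sqrt{N(c^l)\nu(c^l)}\le2\mathcal V^{1/4}.$$

They exist because $\mathcal D\ge\Lambda>0$ and $\mathcal V\ge\max_s\ell_s\nu(e_s)^2$. In particular, $\mathcal V=0$ only when $\nu\equiv0$.

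Set $t_l=(V'/B_0)^2\nu(c^l)/N(c^l)$. Then

$$\sum_l\sqrt{t_l}\,N(c^l)=\frac{V'^2}{B_0},\qquad \sum_l\frac{\nu(c^l)}{\sqrt{\max\{t_l,1\}}}\le B_0.$$

Obtain $\hat c^l$ from $c^l$ by zeroing the coordinates with $\tau_s>t_l$, and let $r=\mathbf 1-\sum_l\hat c^l$. We use two families of pieces, omitting any that are zero:

- the vectors $\hat c^l$, with windows $\lceil t_l\rceil$;
- the coordinatewise products $r\odot b^i$, with windows $\tau(b^i)$.

These pieces sum to $\mathbf 1$, and each window is at least the lag of its piece. A nonzero $\hat c^l$ has $t_l\ge1$, so its window is at most $2t_l$.

Consider the sum of all pieces, each divided by the square root of its window. In coordinate $s$, the second family contributes at most

$$\frac{r_s}{\sqrt{\tau_s}}=\sum_{l:\,t_l<\tau_s}\frac{c_s^l}{\sqrt{\tau_s}}.$$

The whole sum is therefore coordinatewise at most $\sum_lc^l/\sqrt{\max\{t_l,1\}}$. Monotonicity and sublinearity of $\nu$ give $B\le B_0$.

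Finally, use (5) to split each piece $b$ into masks whose values of $\sqrt q$ sum to at most $2N(b)$. Each mask inherits the window of its piece. This leaves $B$ unchanged and gives

$$A\le2\big(2\sqrt{\mathcal D}+\sqrt2\,V'^2/B_0\big)\le4\sqrt{\mathcal D}+12\sqrt{\mathcal V}/B_0.\qquad\square$$

*Proof of Theorem 1, part (ii).* Apply Lemma 2 with $B_0=\mu\varepsilon_i/8$. Then $A_i^2=O(\mathcal D+\mathcal V/(\mu\varepsilon_i)^2)$. Since $\sum_i\varepsilon_i^{-1}\le4/\varepsilon$ and $\sum_i\varepsilon_i^{-3}\le10/\varepsilon^3$, the bound (12) implies (7).

For the deterministic budget under Assumption 2(b), run with target $\varepsilon/32$ and stop if the count would exceed 16 times the bound (12). By Markov's inequality, this happens with probability at most $1/16$. The total failure probability is at most $11/64+1/16<1/4$. □

If only the global constants are known, one can use the single mask $\mathbf 1$ with window $\max\{\tau_{\max},\lceil(8\rho\sigma/(\mu\varepsilon_i))^2\rceil\}$. The schedule is then deterministic, and (12) gives (1) without its logarithm.

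## C Lower-bound proofs

We first extract stage weights from the splitting problems. We then construct a hard objective on one Euclidean space and embed it in the pipeline.

### C.1 From splittings to stage weights

Call $(p,\lambda,\omega)$ *admissible* if $p$ is a probability vector on the stages, $\lambda>0$, $\omega\ge0$, and

$$\lambda\langle p,a\rangle^2\le q(a),\qquad \omega\langle p,a\rangle\le\nu(a)\qquad\text{for all }a\in\mathbb R_+^S. \tag{15}$$

Since $q(a)\ge\min_s\ell_s\,\|a\|_\infty^2$, replacing $\lambda$ by $\max\{\lambda,\min_s\ell_s\}$ preserves admissibility.

**Lemma 3 (Duality).** *Each of the following holds for some admissible triple:*

- *(a) $\lambda=\Lambda$;*
- *(b) $\lambda\min_{s:p_s>0}\tau_s\ge\mathcal D/(72\,\Gamma_{\mathcal D}^2)$;*
- *(c) $\lambda\omega^2\ge\mathcal V/(27\,\Gamma_{\mathcal V})^4$, provided $\nu\not\equiv0$.*

*Proof.* Let $\mathcal M$ be finite, monotone, and sublinear on $\mathbb R_+^S$, and let $b\ge0$. Then some $u\ge0$, supported within the support of $b$, satisfies

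$$\langle u,b\rangle=\mathcal M(b),\qquad \langle u,a\rangle\le\mathcal M(a)\quad\text{for all }a\ge0. \tag{16}$$

To obtain $u$, take a supporting functional at $b$ of the seminorm $a\mapsto\mathcal M(|a|)$. Replace its entries by their absolute values and zero those outside the support of $b$.

**(a)** For a nonempty set $E$ of stages, apply (16) to $N$ at the indicator $\mathbf 1_E$. Since $N\le\sqrt q$, the triple $(u/\|u\|_1,\,N(\mathbf 1_E)^2,\,0)$ is admissible and supported in $E$. Taking all stages proves (a).

**(b)** Let $E_0$ contain the stages with $\tau_s\le\mathcal D/(4\Lambda)$. As a single piece, $E_0$ contributes at most $\sqrt{\mathcal D}/2$ to the first sum in (6). The other stages form at most

$$J=\lceil\log_2(4\Lambda\tau_{\max}/\mathcal D)\rceil\le3\Gamma_{\mathcal D}$$

groups, within each of which the lags differ by a factor of at most two. By (6), one such group $E$ has $\sqrt{\tau(\mathbf 1_E)}N(\mathbf 1_E)\ge\sqrt{\mathcal D}/(2J)$. Its triple from (a) satisfies $\lambda\min_{s\in E}\tau_s\ge\mathcal D/(8J^2)$, which proves (b).

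**(c)** For $t>0$, define

$$\mathcal M_t(a)=\min_{0\le b\le a}\{N(b)+t\nu(a-b)\}.$$

This function is monotone, sublinear, and at most $\min\{N,t\nu\}$. Also $\mathcal M_t(\mathbf 1)>0$, because $\nu\not\equiv0$. Applying (16) at $\mathbf 1$ gives an admissible triple with $\lambda=\mathcal M_t(\mathbf 1)^2$ and $\omega=\mathcal M_t(\mathbf 1)/t$. For this triple, $\lambda\omega^2=(\mathcal M_t(\mathbf 1)/\sqrt t)^4$.

Put $V=\mathcal V^{1/4}$ and

$$J=\left\lceil\log_2\frac{256N(\mathbf 1)\nu(\mathbf 1)}{V^2}\right\rceil\le9\Gamma_{\mathcal V},\qquad \sqrt{t_i}=\frac{2^iV}{16\nu(\mathbf 1)},\qquad W=\max_{0\le i\le J}\frac{\mathcal M_{t_i}(\mathbf 1)}{\sqrt{t_i}}.$$

Then $\sqrt{t_J}\ge16N(\mathbf 1)/V$. It suffices to prove $W\ge V/(3J)$, so we may assume $W\le V$.

Let $b^i$ attain the minimum defining $\mathcal M_{t_i}(\mathbf 1)$. It satisfies $N(b^i)\le W\sqrt{t_i}$ and $\nu(\mathbf 1-b^i)\le W/\sqrt{t_i}$. Consider the vectors

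$$b^0,\qquad (b^i-b^{i-1})_+\quad(1\le i\le J),\qquad \mathbf 1-b^J.$$

Their sum is at least $\mathbf 1$, so they can be shrunk coordinatewise to a splitting. For the first and last vectors, the product $N\nu$ is at most $V^2/16$, by the choice of $t_0$ and $t_J$. The $i$th middle vector is at most both $b^i$ and $\mathbf 1-b^{i-1}$. Its product is therefore at most $W^2\sqrt{t_i/t_{i-1}}=2W^2$. Now (6) gives $V\le V/2+\sqrt2JW$, and hence $W\ge V/(3J)$. □

### C.2 A gradient-dominated chain

In this subsection, all norms are Euclidean and all hidden constants are universal. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

$$\beta(t)=\int_{-\infty}^t(2-|r-1|)_+\,dr,\qquad \eta(t)=t^2/2-\beta(t).$$

Then $0\le\beta\le4$. We have $\eta'\le-1$ on $(-\infty,1]$, $\eta'(t)=2t-3$ on $[1,3]$, and $\eta'(t)=t$ on $[3,\infty)$. Thus $\min\eta=\eta(3/2)=-7/4$, and $\eta$ is 1-strongly convex on $[1,\infty)$.

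For $\zeta\in\mathbb R^n$, with the convention $\zeta_0=1$, put

$$P(\zeta)=\sum_{i=1}^n\psi(\zeta_{i-1})\beta(\zeta_i),\qquad Q(\zeta)=\sum_{i=1}^n\psi(\zeta_{i-1})\beta(\zeta_i)\Theta_i(\zeta),$$

where

$$\Theta_i(\zeta)=1-\psi\Big(16\sum_{j\ge i}(\zeta_j-\tfrac14)_+^2\Big).$$

Let $U=(u_1,\dots,u_n)\in\mathbb R^{d\times n}$ have orthonormal columns. Let $\chi(x)=1-\psi(\|x\|/(2R))$, with $R$ chosen below. For $\xi\sim\mathrm{Bernoulli}(\theta)$ with $0<\theta\le1$, define

$$\varphi(x;\xi)=\tfrac12\|x\|^2-\chi(x)\big[P(U^\top x)+(\xi/\theta-1)Q(U^\top x)\big].$$

Its mean is $\Phi(x)=\tfrac12\|x\|^2-\chi(x)P(U^\top x)$.

Let $\varphi^{[k]}$ be the same function with every column $u_j$, $j>k$, replaced by zero. Call $x$ *$k$-blind* if $\|x\|>2R$ or if $\langle u_j,x\rangle<1/4$ for all $j>k$.

**Lemma 4 (The hard objective).** *There are a universal $C\ge1$ and a radius $R=O(\sqrt n)$ such that:*

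- *(a) $\Phi_*:=\min\Phi=-7n/4$, $\Phi(0)\le0$, and $\nabla\Phi$ is $C$-Lipschitz.*
- *(b) $\|\nabla\Phi(x)\|\ge(\Phi(x)-\Phi_*)/(Cn)$ whenever $\Phi(x)-\Phi_*\le n^2$.*
- *(c) $\mathbb E\|\nabla\varphi(x;\xi)-\nabla\Phi(x)\|^2\le C^2(1-\theta)/\theta$.*
- *(d) If $x$ is $k$-blind, then $\nabla\varphi(x;\xi)=\nabla\varphi^{[k+\xi]}(x;\xi)$ and $\Phi(x)-\Phi_*\ge\frac74(n-k-1)$.*

*Proof.* Write $\zeta=U^\top x$.

**(a)** Each summand of $P$ is bounded and has a bounded Lipschitz gradient. Each coordinate appears in at most two summands. Hence $0\le P\le4n$, $\|\nabla P\|=O(\sqrt n)$, and $\nabla P$ is $O(1)$-Lipschitz.

The gradient and Hessian of $\chi$ are $O(1/R)$ and $O(1/R^2)$. By the product rule, uniformly over $R\ge\sqrt n$, the gradient of $\chi(x)P(U^\top x)$ is $O(1)$-Lipschitz and has norm at most $C_1\sqrt n$, for a universal $C_1\ge1$. Fix $R=2C_1\sqrt n$.

Because $\chi$ and $\psi$ take values in $[0,1]$,

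$$\Phi(x)\ge\sum_i\big[\zeta_i^2/2-\psi(\zeta_{i-1})\beta(\zeta_i)\big]\ge\sum_i\eta(\zeta_i)\ge-7n/4. \tag{17}$$

Equality holds at $x=\frac32\sum_iu_i$, where $\chi=1$. Also $\Phi(0)=-\beta(0)\le0$.

**(b)** Write $g=\Phi(x)-\Phi_*$. Since $R^2\ge4n$, we have $g\le(\|x\|^2+R^2)/2$.

If $\|x\|\ge R$, then $\|\nabla\Phi(x)\|\ge\|x\|-R/2\ge\|x\|/2\ge\sqrt g/2$. This is at least $g/(2n)$ when $g\le n^2$.

If $\|x\|<R$, then $\chi=1$ near $x$, and there are two cases.

- Some $\zeta_i<1$. For the first such $i$, we have $\psi(\zeta_{i-1})=1$. Since $\psi'\ge0$ and $\beta\ge0$, it follows that $\langle u_i,\nabla\Phi(x)\rangle\le\eta'(\zeta_i)\le-1$.
- All $\zeta_i\ge1$. Then the value and gradient of $\Phi$ at $x$ agree with those of $\sum_i\eta(\zeta_i)+\frac12\|x-U\zeta\|^2$. Strong convexity gives $\|\nabla\Phi(x)\|^2\ge2g$.

In both cases, $\|\nabla\Phi(x)\|\ge\min\{1,\sqrt{2g}\}\ge g/R^2$, because $g\le R^2$ and $R\ge1$.

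**(c)** The $i$th summand of $Q$ and its gradient vanish unless $\zeta_{i-1}>1/2$ and $\zeta_j<1/2$ for all $j\ge i$. At most one index $i$ has this property. Moreover, $\nabla\Theta_i\ne0$ requires $\sum_{j\ge i}(\zeta_j-\frac14)_+^2\le1/16$, so $\|\nabla\Theta_i\|\le8\sup|\psi'|$. Thus $Q$, $\nabla Q$, and the gradient of $\chi(x)Q(U^\top x)$ are all $O(1)$. The claim follows from $\mathbb E(\xi/\theta-1)^2=(1-\theta)/\theta$.

**(d)** If $\|x\|>2R$, all the functions involved equal $\frac12\|x\|^2$ near $x$, and both claims follow.

Otherwise, $\zeta$ lies in the open set $\{\zeta_j<1/4\text{ for all }j>k\}$. This set is preserved by zeroing coordinates beyond $k$. On it, no $\Theta_i$ depends on those coordinates, and $\Theta_i=1$ for $i>k$. So $P-Q$ depends only on $\zeta_1,\dots,\zeta_k$, which proves the gradient identity for $\xi=0$.

On the same set, the summands of $P$ and $Q$ with $i\ge k+2$ vanish. Both functions then depend only on $\zeta_1,\dots,\zeta_{k+1}$, which proves the identity for $\xi=1$.

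Finally, the terms with $i\ge k+2$ in the first sum of (17) are nonnegative. Hence $\Phi(x)\ge-\frac74(k+1)$. □

### C.3 Embedding the chain in the pipeline

**Proposition 2.** *There is a universal $c_0>0$ with the following property. Let $(p,\lambda,\omega)$ be admissible, let $w\ge1$ be an integer, and suppose $0<7\varepsilon\le\Delta\le c_0\lambda/\mu^2$. Consider a method in which, for all $s,s'$ in the support of $p$, the read $y_s^t$ uses $g_{s'}^j$ only for $j<w\lfloor t/w\rfloor$. The conclusion of Theorem 2 holds for this method if*

$$T\le c_0\max\left\{\frac{\lambda w}{\mu^2\varepsilon},\ \frac{\lambda\omega^2}{\mu^4\varepsilon^3}\right\}.$$

*Proof.* **The instance.** Divide the columns of $x_s\in\mathbb R^{r_s\times r_sd}$ into $r_s$ groups of $d$. Let $\Pi_sx_s\in\mathbb R^d$ be the average, over $i$, of the part of row $i$ that lies in group $i$. The map $\Pi_s$ is onto, and $\|\Pi_sx_s\|_2\le\|x_s\|_s$. The matrix $\Pi_s^*v$ has $r_s$ orthogonal rows of length $\|v\|_2/r_s$. Since the dual norm is the nuclear norm and $\rho_s=\sqrt{r_s}$,

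$$\|\Pi_s^*v\|_{s,*}=\rho_s\|\Pi_s^*v\|_2=\|v\|_2. \tag{18}$$

With $C$ from Lemma 4, choose

$$n=\left\lfloor\frac{\lambda}{2C^3\mu^2\varepsilon}\right\rfloor,\qquad h=\frac1{Cn\mu},\qquad E_0=\frac{\lambda h^2}{C},\qquad \frac{1-\theta}\theta=\Big(\frac{\omega}{4C^2\mu\varepsilon}\Big)^2.$$

For small enough $c_0$, we have $n\ge8$ and $n^2E_0=\lambda/(C^3\mu^2)\ge16\Delta$. Also $2\varepsilon\le nE_0\le4\varepsilon$ and $E_0/h\le4C\mu\varepsilon$. Define

$$f(x;\xi)=E_0\,\varphi(\bar x;\xi),\qquad \bar x=\frac1h\sum_sp_s\Pi_sx_s.$$

**Checking the assumptions.** By Lemma 4(a), $G(0)\le\frac74nE_0\le7\varepsilon\le\Delta$.

If $\|v_s\|_s\le a_s$ for all $s$, then $\|\bar v\|_2\le\langle p,a\rangle/h$. The remainder in (3) is therefore at most $\lambda\langle p,a\rangle^2/2\le q(a)/2$. By (18), we also have $\|\nabla F(x)-\nabla F(y)\|_*\le\lambda\|x-y\|$, where $\lambda\le q(\mathbf 1)$.

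Whenever $G(x)\le n^2E_0$, Lemma 4(b) and (18) give

$$\|\nabla F(x)\|_*=\frac{E_0}h\|\nabla\Phi(\bar x)\|_2\ge\frac{G(x)}{Cnh}=\mu G(x).$$

Finally, Lemma 4(c) and (18) give $\rho_s\sigma_s(x)\le p_s\omega$. Assumption 3 then follows from (15).

**Progress of the method.** Draw $U$ uniformly among orthonormal frames, independently of the seed and samples. Divide the microbatches into consecutive blocks of length $w$, and call a block *successful* if it contains a sample $\xi_j=1$. For $t<T$, let $k_t$ count the successful blocks before the block containing $t$. Let $k_T$ count all successful blocks, and write $y^T=x^{\rm out}$.

Consider an auxiliary run in which microbatch $t$ is answered using $\varphi^{[k_t+\xi_t]}$ in place of $\varphi$. Stages outside the support of $p$ receive zero gradients and do not affect any answer. If $j$ lies in an earlier block than $t$, or if $t=T$, then $k_j+\xi_j\le k_t$. By induction, $\bar y^t$ in the auxiliary run is a function of the seed, the samples, and $u_1,\dots,u_{k_t}$.

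Condition on these quantities. Each $u_j$ with $j>k_t$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. If $\|\bar y^t\|_2\le2R$, Chebyshev's inequality gives

$$\mathbb P\big(\langle u_j,\bar y^t\rangle\ge1/4\big)\le\frac{64R^2}{d-n}.$$

Take $d\ge n+512\,n(T+1)R^2$. By a union bound, with probability at least $7/8$, every $\bar y^t$ with $0\le t\le T$ is $k_t$-blind. On this event, Lemma 4(d) shows by induction that the auxiliary and actual runs coincide.

**Counting successful blocks.** We have $n\ge\lambda/(4C^3\mu^2\varepsilon)$ and $1/\theta\ge\omega^2/(4C^2\mu\varepsilon)^2$. For small enough $c_0$, the budget therefore satisfies $T\le wn/8$ or $T\le n/(32\theta)$.

In the first case, $k_T\le\lceil T/w\rceil\le n/4$. In the second, $\mathbb E\,k_T\le\theta T\le n/32$, so $k_T\le n/4$ with probability at least $7/8$. Combining this with the preceding event and Lemma 4(d), we obtain

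$$G(x^{\rm out})\ge\tfrac74E_0\big(\tfrac34n-1\big)\ge\tfrac78nE_0>\varepsilon$$

with probability at least $3/4$. This probability is averaged over $U$, so some fixed $U$ gives at least the same probability. □

*Proof of Theorem 2.* In each triple from Lemma 3, raise $\lambda$ to at least $\min_s\ell_s$. The condition on $\Delta$ in Proposition 2 then holds for $c\le c_0$.

For a general pipeline method, take $w=\min_{s:p_s>0}(\delta_s+1)$. Within the support of $p$, read $t$ uses only indices $j\le t-w<w\lfloor t/w\rfloor$, so Proposition 2 applies. Since $m_s\le\delta_s+1$, we have $w\ge\frac12\min_{s:p_s>0}\tau_s$. Parts (b) and (c) of Lemma 3 now give the two terms of (9).

For a method with common interval $m$, apply Proposition 2 with $w=m$ and the triple from part (a). □
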